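\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{{\mathbf X}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bff}{{\mathbf f}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\text{\rm tr}}}

\begin{document}

\title{\bf A short proof of asymptotic normality for the independence test where only one dimension is large}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Chen and Yao showed that a trace statistic for testing the independence of two normal vectors has a standard normal null limit when the sample size and the sum of the two dimensions diverge. Their proof uses a martingale central limit theorem, a series of moment calculations, and the consistency of two variance estimators. We give a short, self-contained proof of the full theorem. The statistic is a rescaled cosine between two independent traceless matrices. By Lyapunov's theorem, one of these matrices is asymptotically normal in every direction. Taking the direction of the other matrix gives the limit of the numerator, and taking a random Gaussian direction gives the limit of the denominator. The proof also shows that only one of the two vectors needs to be normal.
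\end{abstract}

\noindent
{\it Keywords:} Covariance matrix; Independence test; Lyapunov's theorem; Random projection; RV coefficient.

\section{Introduction}
\label{sec:intro}

Two groups of variables whose independence is in question often have very different sizes. In the RNA-sequencing data studied by \citet{LCY15}, for example, a gene isoform contributes between 1 and 31 variables, and there are 50 observations. A test for such data should remain valid whether one dimension is large or both are.

Let $\X$ and $\Y$ be jointly normal vectors of dimensions $p_1$ and $p_2$, and put $p=p_1+p_2$. We observe $N=n+1\ge3$ independent copies $\z_1,\ldots,\z_N$ of the joint vector. Its covariance matrix and the sample covariance matrix are written in blocks as
\[
\Sigma=\begin{pmatrix}\Sigma_{xx}&\Sigma_{xy}\\ \Sigma_{yx}&\Sigma_{yy}\end{pmatrix},\qquad
S_n=\frac1n\sum_{k=1}^N(\z_k-\bar\z)(\z_k-\bar\z)'
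=\begin{pmatrix}S_{xx}&S_{xy}\\ S_{yx}&S_{yy}\end{pmatrix}.
\]
Independence of $\X$ and $\Y$ is the hypothesis
\begin{equation}\label{hyp}
H_0:\ \Sigma_{xy}=0.
\end{equation}
The criterion $\tr(S_{xy}S_{yx})-\tr(S_{xx})\tr(S_{yy})/n$ involves no matrix inverse, so it is available in any dimension. High-dimensional results on this criterion and its relatives include
\begin{enumerate}
\item its normal limit when $p_1$, $p_2$ and $n$ all diverge, with $p_1$ and $p_2$ of the same order, due to \citet{SR12};
\item its normal limit when $p_1+p_2$ and $n$ diverge, so that one dimension may stay fixed, due to \citet{LCY15};
\item a test for several normal vectors, based on a corrected estimator of the vector correlation coefficient, due to \citet{HNP20}; and
\item the normal limit of the bias-corrected distance correlation, a different statistic, when $p_1+p_2$ and $n$ diverge, due to \citet{GFLS21}.
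\end{enumerate}
The second and fourth results both rest on the martingale central limit theorem and on separate consistency statements for the estimated variances. The aim of this paper is to prove the second from a single application of Lyapunov's theorem for independent summands.

The ingredients of the proof have their own history. The cosine between two Gram matrices is the RV coefficient of \citet{E73}. Cosines between centered distance matrices underlie the $t$-test of \citet{SzR13}, and \citet{B22} uses orthogonal invariance to express moments of the RV coefficient through centered eigenvalues. Writing a normal Gram matrix as a sum of independent rank-one matrices is also the first step of \citet{LCY15}, and diagonalizing a normal quadratic form to obtain its limit is classical. The link between normal projections and concentration of the norm goes back to \citet{Su78} and \citet{DF84}. We use it in the converse direction, through the Laplace transform argument of \citet[proof of Theorem 2.1]{DZ11}, which is reproved below in the form needed. What we add is the observation that, once the statistic is written as a cosine, the same limit theorem handles both its numerator and its denominator.

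Section \ref{sec:test} states the theorem and compares the two proofs. Section \ref{sec:conc} contains some remarks, and Section \ref{sec:proofs} gives the complete proof.

\section{The trace test in high dimensions}
\label{sec:test}

\subsection{Test statistic and its null distribution}
\label{sec:stat}

Put $\gamma_{xx}=\tr(\Sigma_{xx}^2)$, $\gamma_{yy}=\tr(\Sigma_{yy}^2)$ and $\gamma_{xy}=\tr(\Sigma_{xy}\Sigma_{yx})$. Following \citet{S05}, these quantities are estimated by
\[
\hat\gamma_{ab}=k_n\Big[\tr(S_{ab}S_{ba})-\frac1n\tr(S_{aa})\tr(S_{bb})\Big],\qquad
k_n=\frac{n^2}{(n-1)(n+2)},
\]
for $a,b\in\{x,y\}$. Throughout, $\Sigma_{xx}$ and $\Sigma_{yy}$ are nonzero, since otherwise the statistic below is undefined. They may be singular.

\begin{theorem}[Li, Chen and Yao]\label{th1}
Let $n\to\infty$ and $p=p_1+p_2\to\infty$, with
\begin{equation}\label{cond}
0<\lim_{p\to\infty}\frac1p\tr(\Sigma^k)<\infty,\qquad k=1,2,4.
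\end{equation}
If \eqref{hyp} holds, then
\begin{equation}\label{clt}
T_n:=\frac{n}{\sqrt{2k_n}}\,\frac{\hat\gamma_{xy}}{\sqrt{\hat\gamma_{xx}\hat\gamma_{yy}}}\xrightarrow{d}N(0,1).
\end{equation}
\end{theorem}

No relation among the growth rates of $n$, $p_1$ and $p_2$ is imposed, and the eigenvalues of $\Sigma$ need not be bounded. Our proof uses \eqref{cond} only to show that, with the two vectors suitably labelled,
\begin{equation}\label{weak}
\frac{\tr(\Sigma_{yy}^4)}{\tr^2(\Sigma_{yy}^2)}\to0.
\end{equation}
It therefore gives a little more: if $n\to\infty$, $\Y$ is normal and \eqref{weak} holds, then \eqref{clt} is true for any $\X$ independent of $\Y$ such that $P(\hat\gamma_{xx}>0)\to1$. This is checked at the end of Section \ref{sec:proofs}.

\subsection{Comparison of the proofs}

\citet{LCY15} expand $\hat\gamma_{xy}$ as a double sum over the eigenvalues of both blocks. The terms of this sum are dependent, and the argument has four parts: a lemma containing seven moment relations for the terms; convergence of the conditional variance of a martingale; a fourth-moment bound involving a fivefold sum; and consistency of $\hat\gamma_{xx}$ and $\hat\gamma_{yy}$. The last part is invoked there without proof. Its usual justification is a variance calculation with moments of the data up to order eight, as in \citet{S05}.

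We instead condition on the observations of $\X$ and diagonalize their Gram matrix. The numerator is then a sum of independent centered $\chi^2(1)$ variables with weights in product form, and Lyapunov's condition takes one line. This replaces the first three parts. As for the fourth, $\hat\gamma_{xx}$ normalizes the weights exactly, so its consistency is not needed. The ratio consistency of $\hat\gamma_{yy}$ is deduced from the limit already found for the numerator, with no further moment calculation.

\section{Concluding remarks}
\label{sec:conc}

The proof explains why one large dimension is enough. The observations of $\X$ enter $T_n$ only by selecting a direction in a space of matrices. Under \eqref{weak}, the traceless Gram matrix of the observations of $\Y$ is asymptotically normal in all directions, uniformly, so it does not matter which one is selected.

\citet{LCY15} observed in simulations that the test tolerates non-normal data, and left a proof open. The extension in Section \ref{sec:stat} accounts for non-normality of $\X$ under the null hypothesis, with no moment assumption. It does not cover the case where both vectors are non-normal, because the argument uses the rotation invariance of the normal sample from $\Y$.

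\section{Proofs}
\label{sec:proofs}

Besides the weak law of large numbers, Slutsky's lemma and elementary properties of normal vectors, we use only Lyapunov's theorem \citep[Theorem 27.3]{Bi95}, in the following form. If each row of a triangular array consists of independent centered variables whose variances sum to $1$, and the sum of the fourth moments in a row tends to $0$, then the row sums converge in distribution to $N(0,1)$. Dependence on $n$ and $p$ is suppressed in the notation.

\subsection{Lemma}

Let $\cH$ be the Euclidean space of real symmetric $n\times n$ matrices of trace zero, with inner product $\langle A,B\rangle=\tr(AB)$ and norm $\|\cdot\|$. Its dimension is
\[
m=\frac{n(n+1)}2-1=\frac{(n-1)(n+2)}2=\frac{n^2}{2k_n}.
\]
For a symmetric $n\times n$ matrix $M$, write $M^\circ=M-n^{-1}\tr(M)I_n\in\cH$.

\begin{lemma}\label{lemma1}
Let $W=(\sum_{j=1}^q b_j\bv_j\bv_j')^\circ$, where the $\bv_j$ are independent $N(0,I_n)$ vectors. Suppose that $n\to\infty$, and that the constants $b_j$ satisfy $\sum_jb_j^2=1/2$ and $\sum_jb_j^4\to0$. Then
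\begin{enumerate}[(i)]
\item $\langle U,W\rangle\xrightarrow{d}N(0,1)$ for every sequence of random matrices $U\in\cH$ that are independent of $W$ and have $\|U\|=1$;
\item $R:=\|W\|/\sqrt m\xrightarrow{p}1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) First let $U$ be nonrandom. Write $U=\sum_{i=1}^n\lambda_i\be_i\be_i'$ with orthonormal $\be_i$, so that $\sum_i\lambda_i=0$ and $\sum_i\lambda_i^2=1$. The variables $g_{ij}=\be_i'\bv_j$ are independent $N(0,1)$. Using $\tr(U)=0$ in each equality, we get
\[
\langle U,W\rangle=\sum_jb_j\,\bv_j'U\bv_j=\sum_{i,j}\lambda_ib_j\,(g_{ij}^2-1).
\]
The terms on the right are independent and centered. Their variances sum to $2\sum_i\lambda_i^2\sum_jb_j^2=1$. With $c=\E(g_{11}^2-1)^4<\infty$, their fourth moments sum to
\[
c\sum_i\lambda_i^4\sum_jb_j^4\le c\sum_jb_j^4\to0.
\]
Lyapunov's theorem gives $P(\langle U,W\rangle\le x)\to\Phi(x)$ for each real $x$, where $\Phi$ is the standard normal distribution function. The sequence of nonrandom unit matrices was arbitrary, so this convergence is uniform over the unit sphere of $\cH$. Conditioning on $U$ now proves (i).

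(ii) Let $G$ be independent of $W$, with independent $N(0,1)$ coordinates in an orthonormal basis of $\cH$. By the law of large numbers, $\|G\|/\sqrt m\xrightarrow{p}1$. Part (i) with $U=G/\|G\|$ therefore gives
\[
\langle G,W\rangle/\sqrt m\xrightarrow{d}N(0,1).
\]
Given $W$, the left side has distribution $N(0,R^2)$. Taking characteristic functions, we obtain $\E\,e^{-t^2R^2/2}\to e^{-t^2/2}$ for every real $t$. The values $t=2$ and $t=\sqrt2$ yield
\[
\E\big(e^{-R^2}-e^{-1}\big)^2=\E\,e^{-2R^2}-2e^{-1}\,\E\,e^{-R^2}+e^{-2}\to0.
\]
Hence $e^{-R^2}\xrightarrow{p}e^{-1}$, that is, $R\xrightarrow{p}1$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

The statistic $T_n$ is symmetric in the two vectors, so at each stage of the sequence we may label them so that $\gamma_{yy}\ge\gamma_{xx}$. Under $H_0$ the matrix $\Sigma$ is block diagonal. Thus $\gamma_{yy}\ge\tr(\Sigma^2)/2$ and $\tr(\Sigma_{yy}^4)\le\tr(\Sigma^4)$, and \eqref{cond} gives
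\[
\frac{\tr(\Sigma_{yy}^4)}{\gamma_{yy}^2}\le\frac{4\,\tr(\Sigma^4)}{\tr^2(\Sigma^2)}=O(1/p).
\]
This proves \eqref{weak}.

Let $Q$ be an $N\times n$ matrix whose columns are orthonormal and orthogonal to $(1,\ldots,1)'$. Let $X$ consist of the first $p_1$ rows of $(\z_1,\ldots,\z_N)Q$, and $Y$ of the last $p_2$ rows. Since $QQ'$ is the centering matrix,
\[
nS_{xx}=XX',\qquad nS_{xy}=XY',\qquad nS_{yy}=YY'.
\]
Under $H_0$ the matrices $A=(X'X)^\circ$ and $B=(Y'Y)^\circ$ are independent. They satisfy
\[
\langle A,B\rangle=\tr(X'XY'Y)-\frac1n\tr(X'X)\tr(Y'Y)=\frac{n^2}{k_n}\hat\gamma_{xy}=2m\hat\gamma_{xy},
\]
and in the same way $\|A\|^2=2m\hat\gamma_{xx}$ and $\|B\|^2=2m\hat\gamma_{yy}$. Both are nonzero almost surely, because the $(1,2)$ entry of each is the inner product of two independent normal vectors with the same nonzero covariance matrix. Consequently
\begin{equation}\label{cos}
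T_n=\sqrt m\,\frac{\langle A,B\rangle}{\|A\|\,\|B\|}.
\end{equation}

Let $\beta_1,\ldots,\beta_q$ be the positive eigenvalues of $\Sigma_{yy}$, with orthonormal eigenvectors $\bff_1,\ldots,\bff_q$. The columns of $Y$ are independent $N(0,\Sigma_{yy})$. Hence the vectors $\bv_j=Y'\bff_j/\sqrt{\beta_j}$ are independent $N(0,I_n)$, and $Y'Y=\sum_j\beta_j\bv_j\bv_j'$ almost surely. By \eqref{weak}, Lemma \ref{lemma1} applies to $W=B/\sqrt{2\gamma_{yy}}$, with $b_j=\beta_j/\sqrt{2\gamma_{yy}}$. Taking $U=A/\|A\|$, we conclude from \eqref{cos} and Slutsky's lemma that
\[
T_n=\frac{\langle U,W\rangle}{R}\xrightarrow{d}N(0,1).
\]
This completes the proof.\qed

\medskip
For the extension stated in Section \ref{sec:stat}, note that once \eqref{weak} was established, the proof used only two facts about $A$: it is independent of $B$, and it is nonzero. If $A=0$ with probability tending to zero, let $U$ be a fixed unit matrix of $\cH$ on that event. Then $T_n=\langle U,W\rangle/R$ with probability tending to one, and \eqref{clt} follows however $T_n$ is defined on the exceptional event.

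\end{document}
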